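\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mD}{\mathcal{D}}

\title{\bf Between Global and Local Two-Sample Tests:\\ The Cost of Reporting a Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global two-sample test says that two distributions differ, while a local test examines a point chosen in advance. We study a task in between. Whenever the test rejects, it must name a union of at most $V$ boxes and say which distribution gives that union more mass. A false statement counts as a type I error, whatever the two distributions are. We determine the minimax separation when the regression function of the sample label is $s$-H\"older, $s\le1$, and the pooled distribution is arbitrary on a $d$-dimensional set. For small $V$ it is $(nV\log n)^{-2s/(2s+d)}$. Thus a single box already improves on the local testing rate, and the number of boxes multiplies the sample size. The global testing rate is first reached when $V$ is of order $\min\{n^{d/(4s+d)},n^{1/2}\}$. Our bounds match up to constants whenever $V$ is a fixed power of $n$. The optimal procedure is valid in finite samples and draws its region from a mixture of e-values. It can certify the sign of a difference that is far smaller than its own standard error. Choosing a region and then checking it on held-out data is provably less efficient.
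\end{abstract}

\section{Introduction}

Let $P_0$ and $P_1$ be two distributions from which we have $n$ observations in total. Attach to each observation $X$ the label $Y\in\{0,1\}$ of its sample, and write $\pi_y=\mP(Y=y)$ and $m(x)=\mP(Y=1\mid X=x)$. \citet{kll} base two-sample tests on the discrepancies
\[
\mT_{global}=\int\{m(x)-\pi_1\}^2\,dP_X(x),\qquad \mT_{local}(x)=\{m(x)-\pi_1\}^2 ,
\]
where $P_X=\pi_0P_0+\pi_1P_1$. They first test whether the distributions differ, and then use local tests to mark the places where one of them dominates. For Lipschitz $m$ in dimension $D$, they prove that the smallest detectable value of $\mT_{local}(x)$ at a given $x$ is of order $n^{-2/(2+D)}$.

It is well known that global tests can detect much smaller differences than this. The first step may therefore succeed when a local test at any given point has almost no power. This raises a question about the passage from one step to the other.

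\begin{quote}
\emph{How large must $\mT_{global}$ be before we can exhibit a simple region on which one distribution has more mass than the other? How does the answer depend on how simple the region must be?}
\end{quote}

We measure simplicity by the number $V$ of disjoint boxes that make up the region, as one would count the leaves selected from a decision tree. Suppose that $m$ is $s$-H\"older on a set of dimension $d$, and put
\begin{equation}\label{eq:rho}
\rho_n(\Gamma)=(n\Gamma)^{-\frac{2s}{2s+d}},\qquad
v_0=\min\Big\{\frac{d}{4s+d},\frac{2s}{d}\Big\},\qquad
v_1=\min\Big\{\frac{d}{4s+d},\frac12\Big\}.
\end{equation}
Here $\rho_n(\Gamma)$ is the usual estimation rate at sample size $n\Gamma$. We have $v_0\le v_1$, with equality if and only if $d\le 4s$. We prove that for $V=\lfloor n^v\rfloor$ the minimum separation in $\mT_{global}$ is
\begin{equation}\label{eq:main}
\delta^\star_{n,V}\asymp
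\begin{cases}
\rho_n(V\log n), & 0\le v<v_0,\\
\rho_n(V), & v_0\le v\le v_1,\\
\rho_n(n^{v_1}), & v\ge v_1 .
\end{cases}
\end{equation}
The last line is also the best rate for a test that only answers yes or no. In the first line, boxes are as good as any other family of regions of comparable Vapnik--Chervonenkis (VC) dimension.

\subsection{Motivating Example}

The following heuristic calculation explains the first line of \eqref{eq:main}. Divide the space into $K$ cells, and suppose that the standardized differences of counts are independent $N(\pm\mu,1)$ variables with random signs and small $\mu$. The sign of a given cell cannot be recovered. However, the $V$ largest scores are of order $\sqrt{\log K}$, so each of those cells has a positive effect with probability about $1/2+c\mu\sqrt{\log K}$. Their \emph{total} effect is then positive with high probability once $\mu^2V\log K$ is large.

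The difficulty is to certify this without knowing the model. The standardized effect of the selected union is only about $\mu^2\sqrt{V\log K}$, which tends to zero at the threshold. A new sample of the same size would show nothing on that union. The evidence has to come from all the cells, including those that are not reported.

For Lipschitz $m$ in the plane, \eqref{eq:main} moves from $(n\log n)^{-1/2}$ with one box to the global rate $n^{-2/3}$ with $n^{1/3}$ boxes. In seven dimensions, as in the galaxy study of \citet{kll}, it moves from $(n\log n)^{-2/9}$ to $n^{-1/3}$, which is reached with $\sqrt n$ boxes.

\subsection{Related Work}

Local differences between two samples are studied by \citet{duong} and \citet{kll}. The global rate $n^{-4s/(4s+d)}$ for smooth densities goes back to \citet{ingster}; see \citet{arias} for the multivariate two-sample problem and \citet{hagrass} for spectral conditions on the density ratio. \citet{jitkrittum} obtain interpretable tests by optimizing a few test locations on a training sample.

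The closest rate results that we know of are those of \citet{gerber}. They attain optimal global rates by learning a separating set and comparing held-out counts in it. They place no limit on the complexity of the set, which can contain every bin in which one sample outnumbers the other. When $d\le4s$, our results show that the square root of the number of bins is necessary and sufficient. We borrow from their work the idea of analyzing the two directions together, since only one of them need succeed.

Our error criterion is a two-sided version of the one that \citet{cheng} use for controlled subgroup selection. They give a flexible valid procedure, whereas our concern is the minimax power at a given complexity. \citet{reeve} derive minimax regret under the stronger requirement that the regression function exceed a threshold at every point of the selected set. In the language of multiple testing, we ask for a consonant procedure \citep{romano}, in which a global rejection is accompanied by an individual one. We are not aware of earlier work on the minimax separation as a function of the complexity of the reported region.

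Our tools have familiar origins. Averaging e-values is standard \citep{vovk}. Lemma~\ref{lem:draw} is an elementary relative of the bounds for randomized selection in \citet{blanchard} and of the randomized procedures of \citet{xu}. One lower bound uses the tensorization of strong data processing inequalities \citep{ahlswede,raginsky}, and the control of selection effects by mutual information follows \citet{russo}. The other adapts the device of hiding light cells among heavy ones from closeness testing \citep{chan,dk}. In our use of it, the heavy cells also carry small effects of their own, which obscure the sign of the reported region.

\subsection{Overview of this paper}

Section~\ref{sec:framework} defines the problem and the procedure. Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:split} compares them with held-out validation. The proofs are in Appendix~\ref{sec:proofs}.

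\paragraph{Notation.} We fix $s\in(0,1]$, integers $1\le d\le D$, constants $L>0$, $C_S\ge1$ and $\zeta\in(0,v_0]$, and $\pi_1,\alpha,\beta\in(0,1)$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on these quantities but not on $n$, $V$ or the distributions. A box is a product of intervals, and $\mA_V$ is the family of unions of at most $V$ disjoint boxes. Dyadic cubes are half-open. We write $I(\cdot\,;\cdot)$ for mutual information.

\section{Framework}\label{sec:framework}

\subsection{Region Tests and Metrics}

Let $P_0$ and $P_1$ be Borel probability measures on $[0,1)^D$.

\begin{definition}
A \emph{region test} over a family of sets $\mA$ is a possibly randomized procedure that either makes no report or reports a pair $(A,y)\in\mA\times\{0,1\}$. The report is \emph{false} if $P_y(A)\le P_{1-y}(A)$. The test has level $\alpha$ if
\[
\mP_{P_0,P_1}(\text{a false report is made})\le\alpha\quad\text{for all }P_0,P_1 .
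\]
We denote the set of such tests by $\Phi_{n,\alpha}(\mA)$.
\end{definition}

In regression terms, the report asserts that $\mP(Y=y\mid X\in A)>\pi_y$. It concerns the region as a whole and makes no claim about each box. When $P_0=P_1$ every report is false, so a region test is in particular a global test.

Let $\mM(\delta)$ be the class of pairs $(P_0,P_1)$ with $\mT_{global}\ge\delta$ for which there is a Borel set $S$ with $P_X(S)=1$ such that
\begin{itemize}
\item $S$ meets at most $C_S2^{kd}$ dyadic cubes of side $2^{-k}$, for every $k\ge0$;
\item $|m(x)-m(x')|\le L\|x-x'\|_2^s$ for all $x,x'\in S$.
\end{itemize}
The set $S$ is unknown, and the first condition is automatic if $d=D$. Nothing else is assumed about $P_X$, which may be continuous, discrete or of mixed type. The \emph{minimum separation} is
\[
\delta^\star_{n,V}=\inf\Big\{\delta:\ \inf_{\phi\in\Phi_{n,\alpha}(\mA_V)}\ \sup_{(P_0,P_1)\in\mM(\delta)}\mP_{P_0,P_1}(\phi\text{ makes no report})\le\beta\Big\}.
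\]

\subsection{Sampling Schemes}\label{sec:sampling}

All results hold both for $n$ i.i.d.\ pairs $(X_i,Y_i)$ and for separate samples of sizes $\pi_0n$ and $\pi_1n$. Put $u=\pi_0\pi_1n/4$. From each class our procedure takes two disjoint subsamples, with four independent Poisson$(u)$ sizes. If a class has too few observations, it makes no report. We write $N'_y(Q)$ and $N_y(Q)$ for the numbers of points in a set $Q$ from the first and second subsamples of class $y$.

\subsection{Test Statistics and Algorithm}

The procedure rests on the following observation. When an average of e-values is large, a hypothesis drawn in proportion to its contribution can be rejected with no further correction.

\begin{lemma}\label{lem:draw}
Let $E_1,\dots,E_r$ be nonnegative random variables, and call $k$ null if $\mE E_k\le1$. Let $\Pi_k\ge0$ be fixed weights with sum at most one, and let $B>0$. If $\sum_k\Pi_kE_k\ge B$, draw an index with probability proportional to $\Pi_kE_k$; otherwise draw nothing. Then a null index is drawn with probability at most $1/B$.
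\end{lemma}

We apply this to regressograms at several resolutions. For a tuning parameter $\ell\ge1$, set
\[
\delta=\rho_n(V\ell),\qquad K=\delta^{-d/(2s)},\qquad
\lambda_{ij}=\frac{2^{j}\,2^{i(d/s-2)}\,u}{(1+i)^2K}.
\]
Call a pair of integers $i,j\ge0$ \emph{admissible} if $4^i\delta\le1$ and $\lambda_{ij}\le2u$. Such a pair looks for differences of height about $2^i\sqrt\delta$ on cubes that contain about $\lambda_{ij}$ observations. Let $\mQ_i$ be the partition into dyadic cubes whose side lies in $(h/2,h]$, where $h=(4^i\delta)^{1/(2s)}$. Suppressing the indices, write $\lambda=\lambda_{ij}$ and
\begin{gather*}
\omega=(1+i)^2(1+j)^2,\qquad B=18\omega/\alpha,\qquad \nu=V/(8B),\\
M=\lceil8\lambda\rceil,\qquad t=\tfrac14\sqrt{\min(1,\ell/M)},\qquad U=C_U\lambda K\omega^{-3},
\end{gather*}
where $C_U>0$ is a constant. For $Q\in\mQ_i$ and $y\in\{0,1\}$ define
\begin{gather*}
e^y_Q=(1+t)^{N_y(Q)}(1-t)^{N_{1-y}(Q)},\\
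w^y_Q=\frac{N'_y(Q)}{U}\,\mathbf 1\{N'_0(Q)+N'_1(Q)\le M\},\qquad
\gamma^y_Q=\min\{\tfrac12,\nu w_Q^y\}.
\end{gather*}
Given the number of points in $Q$, the logarithm of $e^1_Q$ is an increasing affine function of the regressogram on $Q$. The weights favor occupied cubes and discard those that are too crowded for the current value of $t$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Region Testing via Regressograms}

\smallskip
For each admissible $(i,j)$ and each $y\in\{0,1\}$, carry out the following steps. Stop at the first report.
\begin{enumerate}
\item[(1)] If $\sum_{Q\in\mQ_i}w^y_Q>1$, go to the next triple $(i,j,y)$.
\item[(2)] If $\sum_Qw_Q^ye_Q^y\ge B$, draw one cube $Q$ with probability proportional to $w^y_Qe^y_Q$ and report $(Q,y)$.
\item[(3)] Otherwise compute $F^y=\prod_Q(1-\gamma^y_Q+\gamma^y_Qe^y_Q)$. If $F^y\ge B$, select each cube independently with probability $\gamma_Q^ye_Q^y/(1-\gamma^y_Q+\gamma^y_Qe^y_Q)$. Repeat the draw until between $1$ and $V$ cubes are selected, and report their union together with $y$.
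\end{enumerate}
If no triple leads to a report, make no report.}}
\medskip

Only cubes that contain an observation contribute to these sums and products.

\section{Minimax Theory of Region Tests}\label{sec:theory}

\subsection{Testing Error}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that either
\[
\text{\emph{(a)} } V\le n^{v_0-\zeta}\text{ and }\ell=1+\zeta\log n,\qquad\text{or}\qquad
\text{\emph{(b)} } V\le n^{v_1}\text{ and }\ell=1 .
\]
There are constants $C_U$, $C_1$ and $\bar n$ such that Algorithm 1 satisfies
\begin{align*}
&\bullet\ \text{Type I error: }\ \sup_{P_0,P_1}\mP_{P_0,P_1}(\text{false report})\le\alpha\quad\text{for every }n,\\
&\bullet\ \text{Type II error: }\sup_{(P_0,P_1)\in\mM(C_1\rho_n(V\ell))}\mP_{P_0,P_1}(\text{no report})\le\beta\quad\text{for }n\ge\bar n .
\end{align*}
\end{theorem}

The type I bound holds for every choice of the tuning parameters. A wrong guess of the smoothness or the dimension can therefore cost power, but not validity.

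\subsection{Minimax Optimality over the H\"older Class}

Our first lower bound does not use the shape of the regions. Say that $\mA$ has \emph{complexity $V$} if it picks out at most $N^{C_{\mA}V}$ subsets from any $N\ge2$ points, where $C_{\mA}$ is a fixed constant on which other constants may depend. Examples are unions of $V$ boxes, balls or half-spaces, with overlaps allowed, and any family of VC dimension at most $V$.

\begin{theorem}[Lower bound for simple regions]\label{thm:lower1}
Let $2\alpha+\beta<1$ and $V\le n^{v_0-\zeta}$, and let $\mA$ have complexity $V$. There is $c>0$ such that for all large $n$,
\[
\inf_{\phi\in\Phi_{n,\alpha}(\mA)}\ \sup_{(P_0,P_1)\in\mM(c\rho_n(V\log n))}\mP_{P_0,P_1}(\text{no report})>\beta .
\]
\end{theorem}

The proof shows that at separation $\rho_n(\Gamma)$, each bit of the report carries only $O(1/\Gamma)$ bits about the signs of the local effects.

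Two further obstructions arise for larger $V$. One is that the distributions may become indistinguishable altogether. The other occurs when $d>4s$, where cubes of the relevant size contain less than one observation on average. The masses of the selected cubes are then unknown, and a few heavy cubes can decide the sign of the total. This removes the logarithm.

\begin{theorem}[Lower bound for many boxes]\label{thm:lower2}
Let $2\alpha+\beta<1$ and $V\ge n^{v_0}$. There is $c>0$ such that for all large $n$,
\[
\inf_{\phi\in\Phi_{n,\alpha}(\mA_V)}\ \sup_{(P_0,P_1)\in\mM(c\rho_n(\min\{V,n^{v_1}\}))}\mP_{P_0,P_1}(\text{no report})>\beta .
\]
At separation $c\rho_n(n^{v_1})$, the same bound holds for the type II error of every level $\alpha$ test of $P_0=P_1$.
\end{theorem}

Since $\mA_V$ grows with $V$, the three theorems combine as follows.

\begin{corollary}[Minimum separation]\label{cor:main}
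If $2\alpha+\beta<1$, then for large $n$, uniformly in $V$,
\[
\delta^\star_{n,V}\asymp\rho_n(V\log n)\ \text{ for }1\le V\le n^{v_0-\zeta},\qquad
\delta^\star_{n,V}\asymp\rho_n(\min\{V,n^{v_1}\})\ \text{ for }V\ge n^{v_0}.
\]
In particular, \eqref{eq:main} holds for every fixed $v\ge0$.
\end{corollary}

\begin{remark}\label{rem:gap}
Since $\zeta$ is arbitrary, the corollary omits only the range $n^{v_0-o(1)}\le V<n^{v_0}$, in which the logarithm disappears. There it determines $\delta^\star_{n,V}$ only up to a factor $n^{o(1)}$, by monotonicity in $V$. When $d\le4s$, the statement that $n^{v_1}$ boxes are necessary for the global rate is accordingly a statement about the exponent.
\end{remark}

\section{A Comparison with Held-Out Validation}\label{sec:split}

The usual way to certify a data-dependent region is to count held-out observations in it. The power of this approach is governed by the squared standardized effect
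\[
\mathcal Z^2(A)=\frac{n\{P_1(A)-P_0(A)\}^2}{P_0(A)\{1-P_0(A)\}},\qquad\text{with }0/0=0 .
\]

\begin{proposition}\label{prop:split}
Let $V\le n^{v_0-\zeta}$ and let $\mA$ have complexity $V$. There are $c,C>0$ such that the following holds for all large $n$. For every $\Gamma\in[2,V\log n]$ and every data-dependent choice of $\widehat A\in\mA$, some pair in $\mM(c\rho_n(\Gamma))$ satisfies
\[
\mE\,\mathcal Z^2(\widehat A)\le C\,\frac{V\log n}{\Gamma^2}.
\]
\end{proposition}

Consider a test that has level $\alpha$ given the training data, and that uses the held-out data only through the class sizes and the two counts in $\widehat A$. The Kullback--Leibler divergence between the laws of these statistics under $(P_0,P_1)$ and under $(P_0,P_0)$ is at most $\mathcal Z^2(\widehat A)$. By Pinsker's inequality, the power is at most $\alpha+\{\mE\mathcal Z^2(\widehat A)/2\}^{1/2}$. Such a test therefore needs separation at least of order
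\[
\rho_n\big(\sqrt{V\log n}\big),\qquad\text{whereas Algorithm 1 needs only }\ \rho_n(V\log n).
\]
The gap is polynomial in $n$ when $V$ is, and it is present for every method of learning $\widehat A$.

We may also apply the proposition to Algorithm 1 itself, with $\widehat A=\emptyset$ when there is no report and with $\Gamma$ a small multiple of $V\log n$. This gives alternatives under which the algorithm makes a true report with probability at least $1-\alpha-\beta$, although the true effect on the region is only $O_P((V\log n)^{-1/2})$ standard errors. A correct report need not be confirmed by a replication that looks at that region alone.

\section{Conclusions}

We have shown that the local and global rates of two-sample testing are joined by a family of problems indexed by the complexity of the reported region. Until the global rate is reached, allowing $V$ boxes has the effect of multiplying the sample size by $V\log n$ or by $V$. The procedure that achieves this needs no assumption for its validity, and no density or minimal mass condition for its power.

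Some questions remain. We have not found the exact order in the range of Remark~\ref{rem:gap}, and we have not treated smoothness $s>1$ or adaptation to $(s,d)$. Our lower bounds use discrete designs, so they do not settle the problem under additional regularity of $P_X$. Finally, Algorithm 1 was designed for its rate. Its constants are conservative, and we have not studied its numerical performance.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:draw}}

Write $\bar E=\sum_k\Pi_kE_k$. The probability in question is
\[
\mE\Big[\frac{\mathbf 1\{\bar E\ge B\}}{\bar E}\sum_{k\text{ null}}\Pi_kE_k\Big]\le\frac1B\sum_{k\text{ null}}\Pi_k\,\mE E_k\le\frac1B. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

Extend each class to an infinite i.i.d.\ sequence, and consider the ideal procedure that never runs out of observations. The actual procedure either agrees with it or makes no report. It runs out with probability $o(1)$ under both sampling schemes, because $2u\le\pi_yn/2$. It therefore suffices to study the ideal procedure, whose four subsamples are independent Poisson processes.

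For a cube $Q$ put
\[
a_Q=uP_1(Q),\quad b_Q=uP_0(Q),\quad \Lambda_Q=a_Q+b_Q,\quad \Delta_Q=a_Q-b_Q,\quad x_Q=t\Delta_Q,
\]
and let $x^1_Q=x_Q$ and $x^0_Q=-x_Q$. The Poisson generating function gives
\begin{equation}\label{eq:moments}
\mE e^y_Q=\exp(x^y_Q),\qquad \mE(e^y_Q)^2=\exp(2x^y_Q+t^2\Lambda_Q).
\end{equation}

\medskip\noindent\textbf{$\bullet$ Type I error control}\medskip

\noindent Fix $(i,j,y)$ and condition on the first subsamples. For a collection $\mathcal S\subseteq\mQ_i$ with union $A$, the product $E_{\mathcal S}=\prod_{Q\in\mathcal S}e^y_Q$ has mean $\exp[tu\{P_y(A)-P_{1-y}(A)\}]$. This is at most one if $(A,y)$ is false. By step (1) and Lemma~\ref{lem:draw}, step (2) makes a false report with probability at most $1/B$.

For step (3), let $\Pi_{\mathcal S}=\prod_{Q\in\mathcal S}\gamma_Q^y\prod_{Q\notin\mathcal S}(1-\gamma_Q^y)$. Then $F^y=\sum_{\mathcal S}\Pi_{\mathcal S}E_{\mathcal S}$, and a single draw selects $\mathcal S$ with probability $\Pi_{\mathcal S}E_{\mathcal S}/F^y$. Whenever a draw is made, its expected size is at most $2\nu\sum_Qw^y_Qe^y_Q\le2\nu B=V/4$, and it is empty with probability at most $1/F^y\le1/4$. So it is accepted with probability at least $1/2$. Repeating the draw thus at most doubles the probability of any collection, and by Lemma~\ref{lem:draw} step (3) makes a false report with probability at most $2/B$. Summing over all triples gives
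\[
\sum_{i,j}\frac{6}{B}\le\frac{\alpha}{3}\Big(\frac{\pi^2}{6}\Big)^2<\alpha .
\]

\medskip\noindent\textbf{$\bullet$ Type II error control}\medskip

\noindent Let $(P_0,P_1)\in\mM(C_1\delta)$ and let $n$ be large. Implied constants below do not depend on $C_1$. Since $K=(nV\ell)^{d/(2s+d)}$, we have
\[
K/V^2\ge(n^d/V^{4s+d})^{1/(2s+d)},\qquad K/n=\{(V\ell)^d/n^{2s}\}^{1/(2s+d)}.
\]
Hence
\begin{equation}\label{eq:facts}
V\ell\, n\delta=K,\qquad V^2e^{\ell-1}\le\min(K,n),\qquad K\ge n^{c},\qquad\text{and in case (a), }K\le n^{1-c}.
\end{equation}
At most $C_0K2^{-id/s}$ cubes of $\mQ_i$ meet $S$, where $C_0=2^dC_S$. All other cubes have $\Lambda_Q=0$.

\begin{lemma}\label{lem:book}
Uniformly over admissible $(i,j)$:
\begin{enumerate}
\item[(i)] $\omega\lesssim\log^4n$ and $\lambda\gtrsim\min(1,n/K)$. Moreover $\lambda\ge\ell$ in case (a), and also whenever $d\le2s$.
\item[(ii)] $\sum_{Q\in\mQ_i}\min(\Lambda_Q,M)\le C_2\lambda K\omega^{-3}$ for a constant $C_2$.
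\end{enumerate}
\end{lemma}

\begin{proof}
If $d>2s$, then $\lambda_{i0}\gtrsim n/K$, and $n/K\ge n^c$ in case (a). If $d\le2s$, then $4^i\le1/\delta$ gives $2^{i(d/s-2)}\ge\delta K$, so that $\lambda_{i0}\ge u\delta/(1+i)^2$. This is at least a positive power of $n$, since $i\lesssim\log n$ and $n\delta\ge\sqrt K/\ell$ by \eqref{eq:facts}. In both cases the constraint $2^j\lambda_{i0}\le2u$ gives $j\lesssim\log n$. This proves (i).

The sum in (ii) is at most the smaller of
\[
2u=2\lambda K2^{-id/s}\cdot2^{-j}4^i(1+i)^2\qquad\text{and}\qquad C_0MK2^{-id/s}.
\]
If $d>2s$, the first bound divided by $\lambda K$ decays geometrically in $i$ and $j$. If $d\le2s$, then $M\le9\lambda$ by (i). Using $\min(1,z)\le z^{1/4}$, the smaller bound is at most $C\lambda K2^{-id/s}2^{i/2}(1+i)^{1/2}2^{-j/4}$. This also decays geometrically, because $d/s\ge1$.
\end{proof}

The next lemma finds one resolution and one count level that carry enough of the signal.

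\begin{lemma}\label{lem:level}
If $C_1$ is large enough, there is an admissible $(i,j)$ such that the family $\mG=\{Q\in\mQ_i:\lambda\le\Lambda_Q<2\lambda\}$ satisfies
$\sum_{Q\in\mG}\Delta_Q^2\gtrsim C_1u\delta\lambda/\omega$.
\end{lemma}

\begin{proof}
Let $\bar P=P_0+P_1$ and
\[
g=\frac{d(P_1-P_0)}{d\bar P}=\frac{m-\pi_1}{\pi_0m+\pi_1(1-m)} .
\]
Then $|g|\le1$ and $\int g^2d\bar P\ge\mT_{global}\ge C_1\delta$. Since $g$ is a Lipschitz function of $m$, there is a constant $R\ge1$ such that $g$ oscillates by at most $R2^{i-1}\sqrt\delta$ on $Q\cap S$ for each $Q\in\mQ_i$. Put
\[
S_i=\{x\in S:\ R2^i\sqrt\delta<|g(x)|\le R2^{i+1}\sqrt\delta\},\qquad i\ge0,
\]
which is empty unless $4^i\delta\le1$. The set where $|g|\le R\sqrt\delta$ contributes at most $2R^2\delta\le C_1\delta/2$ to $\int g^2d\bar P$. As $\sum_i(1+i)^{-2}<2$, some $i$ satisfies
\[
\bar P(S_i)\ge C'4^{-i}(1+i)^{-2},\qquad C'=C_1/(16R^2).
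\]

If $Q\in\mQ_i$ meets $S_i$, then $g$ has constant sign and $|g|\ge2^{i-1}\sqrt\delta$ on $Q\cap S$. Hence $\Delta_Q^2\ge4^{i-1}\delta\Lambda_Q^2$. The cubes with $\Lambda_Q<\lambda_{i0}$ contribute at most $C_0u4^{-i}(1+i)^{-2}$ to $\sum\Lambda_Q$. So if $C'\ge2C_0$, there is $j\ge0$ such that the cubes meeting $S_i$ with $\lambda_{ij}\le\Lambda_Q<2\lambda_{ij}$ have $\sum\Lambda_Q\ge C'u4^{-i}/(4\omega)$. This pair is admissible because $\Lambda_Q\le2u$. These cubes give $\sum\Delta_Q^2\ge C'u\delta\lambda/(16\omega)$.
\end{proof}

Fix this pair $(i,j)$ and take $C_U=8C_2/\beta$. We show that, with probability at least $1-\beta/4-o(1)$, one of the two triples $(i,j,y)$ would produce a report. By Lemma~\ref{lem:book}(i), $\ell\le M$ and so $t^2=\ell/(16M)$.

\medskip\noindent\emph{Step 1: the weights.}
Let $\varphi_Q=\mP\{\text{Poisson}(\Lambda_Q)\le M-1\}$. Then
\[
\mE w^1_Q=a_Q\varphi_Q/U,\qquad \mE w_Q^0=b_Q\varphi_Q/U,\qquad \Lambda_Q\varphi_Q\le\min(\Lambda_Q,M),
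\]
where the last bound holds because $\Lambda_Q\varphi_Q=\mE[N\mathbf 1\{N\le M\}]$ for $N\sim\text{Poisson}(\Lambda_Q)$. By Lemma~\ref{lem:book}(ii) and Markov's inequality, both triples pass step (1) with probability at least $1-\beta/8$. Markov's inequality also gives $\varphi_Q\ge3/4$ on $\mG$. Finally, Lemma~\ref{lem:book}(i) and \eqref{eq:facts} give
\begin{equation}\label{eq:theta}
\nu w^y_Q\le\theta:=\frac{\nu M}{U}\lesssim\frac{V\omega^2}{\min(K,n)}\lesssim n^{-c}.
\end{equation}
In particular $\gamma^y_Q=\nu w^y_Q$.

\medskip\noindent\emph{Step 2: one very strong cube.}
Suppose that some $Q\in\mG$ has $|x_Q|>\log^2n$, say $x_Q>0$. Then $a_Q\ge\log^2n$ and $M\ge4\Lambda_Q$, so $w^1_Q\ge1/U$ with probability $1-o(1)$. The variable $\log e^1_Q$ has mean at least $x_Q-t^2\Lambda_Q$ and variance at most $2t^2\Lambda_Q$, where $t^2\Lambda_Q\le\ell/64$. Hence $\log e^1_Q\ge\frac12\log^2n$ with probability $1-o(1)$. Since $UB\le n^C$, the condition in step (2) of the algorithm then holds. We may therefore assume from now on that $|x_Q|\le\log^2n$ for all $Q\in\mG$.

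\medskip\noindent\emph{Step 3: the drift.}
Define $x^*$ by $e^{x^*}=3\log^4n$, and put
\[
\tilde e^y_Q=e^y_Q\exp\{-(x_Q^y-x^*)_+\},\qquad \xi^y_Q=\gamma^y_Q(\tilde e^y_Q-1),\qquad z_Q=\min(|x_Q|,x^*).
\]
Since $\tilde e^y_Q\le e^y_Q$, and $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$,
\begin{equation}\label{eq:logF}
\log F^0+\log F^1\ge\sum_{Q,y}\xi_Q^y-\sum_{Q,y}(\xi_Q^y)^2 .
\end{equation}
By \eqref{eq:moments}, the first sum has mean $\mu=(\nu/U)\sum_Q\varphi_Q\mu_Q$, where
\[
\mu_Q=a_Q\big(e^{\min(x_Q,x^*)}-1\big)+b_Q\big(e^{\min(-x_Q,x^*)}-1\big).
\]
If $|x_Q|\le x^*$, then $\mu_Q=\Lambda_Q(\cosh x_Q-1)+\Delta_Q\sinh x_Q$, and so
\begin{equation}\label{eq:drift1}
\mu_Q\ge\Lambda_Qx_Q^2/2+\Delta_Qx_Q=\Delta_Q^2(\Lambda_Qt^2/2+t).
\end{equation}
If $|x_Q|>2$, the larger of $a_Q,b_Q$ multiplies the positive term, and so
\begin{equation}\label{eq:drift2}
\mu_Q\ge\tfrac12\Lambda_Q(e^{z_Q}-2)\ge\Lambda_Q .
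\end{equation}
Thus every $\mu_Q$ is nonnegative. If $x^*<|x_Q|\le\log^2n$, then \eqref{eq:drift2} gives $\mu_Q\ge\Lambda_Qx_Q^2$, which again implies \eqref{eq:drift1}. Hence \eqref{eq:drift1} holds on all of $\mG$.

We also have $\lambda t^2/2+t\gtrsim\ell$. Indeed, if $\lambda\ge1$ then $M\le9\lambda$, and if $\lambda<1$ then $\ell=1$ and $M\le8$. Lemma~\ref{lem:level} and \eqref{eq:facts} now yield
\begin{equation}\label{eq:mu}
\mu\gtrsim\frac{V}{\omega}\cdot\frac{\omega^3}{\lambda K}\cdot\ell\cdot\frac{C_1n\delta\lambda}{\omega}=C_1\omega .
\end{equation}

\medskip\noindent\emph{Step 4: the fluctuations.}
Let $W=\sum_{Q,y}\mE(\xi^y_Q)^2$. By \eqref{eq:moments},
\[
\mE(\tilde e_Q^y-1)^2\le1+e^{2z_Q+t^2\Lambda_Q}\le e^{4z_Q}+e^{2t^2\Lambda_Q}.
\]
Since $(\gamma^y_Q)^2\le\theta\gamma^y_Q$, it follows that
\[
W\le\theta\,\frac\nu U\sum_Q\Lambda_Q\varphi_Q\big(e^{4z_Q}+e^{2t^2\Lambda_Q}\big).
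\]
We claim that $\Lambda_Q\varphi_Qe^{2t^2\Lambda_Q}\le3e^{\ell/2}\min(\Lambda_Q,M)$. If $\Lambda_Q\le4M$, this holds because $2t^2\Lambda_Q\le\ell/2$. If $\Lambda_Q>4M$, the Chernoff bound gives $\varphi_Q\le e^{-\Lambda_Q/4}$, so the left side is at most $\Lambda_Qe^{-\Lambda_Q/8}\le3$. For the other term we use $e^{4z_Q}\le e^8+e^{4x^*}\mathbf 1\{|x_Q|>2\}$ together with \eqref{eq:drift2}. As $\sum_Q\min(\Lambda_Q,M)\le U$, we obtain
\[
W\le\theta\nu(e^8+3e^{\ell/2})+\theta e^{4x^*}\mu
\le\frac{C\omega V^2e^{\ell/2}}{\min(K,n)}+o(1)\mu\le C\omega+o(1)\mu,
\]
by \eqref{eq:theta} and \eqref{eq:facts}.

The pairs $(\xi^0_Q,\xi^1_Q)$ are independent across cubes, so the first sum in \eqref{eq:logF} has variance at most $2W$. By the inequalities of Chebyshev and Markov,
\[
\mP\big(\log F^0+\log F^1<\mu/2\big)\le32W/\mu^2+4W/\mu .
\]
By \eqref{eq:mu}, for large $C_1$ and $n$ the right side is at most $\beta/8$, and also $\mu/4\ge\log B$. Outside this event $F^y\ge B$ for some $y$, so step (2) or step (3) produces a report. Together with Step 1, this completes the proof. \hfill$\square$

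\subsection{A Construction for the Lower Bounds}\label{sec:construction}

We give the statistician $n$ observations from each class, from which either sampling scheme can be simulated. For $\Gamma\ge2$, now set
\[
k=\lceil(n\Gamma)^{1/(2s+d)}\rceil,\qquad K=k^d,\qquad\epsilon=c_0k^{-s},
\]
where $c_0\le1/3$ is a small constant. Then
\begin{equation}\label{eq:scale}
n\epsilon^2/K\le1/\Gamma,\qquad\epsilon^2\asymp\rho_n(\Gamma).
\end{equation}
Let $S=\{0,\frac1{2k},\dots,\frac{2k-1}{2k}\}^d\times\{0\}^{D-d}$. Divide $S$ into $K$ blocks of $2\times\dots\times2$ adjacent points, and let $\psi(x)=\prod_{a=1}^d(-1)^{2kx_a}$. Give block $j$ a weight $\Lambda_j>0$, an amplitude $\epsilon_j\in[0,\epsilon]$ and a sign $\sigma_j$. For $x$ in block $j$ set
\[
P_0(\{x\})=\frac{\Lambda_j}{2^d\sum_{j'}\Lambda_{j'}},\qquad
P_1(\{x\})=P_0(\{x\})\{1+\sigma_j\epsilon_j\psi(x)\}.
\]
Both are probability measures, since $\psi$ sums to zero on each block. With $z=\sigma_j\epsilon_j\psi(x)$ we have $m(x)-\pi_1=\pi_0\pi_1z/(1+\pi_1z)$. Points of $S$ are at least $1/(2k)$ apart, so the H\"older condition holds for small $c_0$. The covering condition holds because $S$ lies in a $d$-dimensional face. Moreover,
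\[
\mT_{global}\asymp\frac{\sum_j\Lambda_j\epsilon_j^2}{\sum_j\Lambda_j},\qquad
P_1(A)-P_0(A)=\frac{\sum_jc_j(A)\Lambda_j\epsilon_j\sigma_j}{2^d\sum_j\Lambda_j},
\]
where the integer $c_j(A)$ is the sum of $\psi$ over the points of block $j$ that lie in $A$. In all priors below, the signs $\sigma_j$ are independent and fair.

\subsection{Proof of Theorem~\ref{thm:lower1}}

Take equal weights and $\epsilon_j=\epsilon$ for all $j$, so that every pair lies in $\mM(c\rho_n(\Gamma))$.

\begin{lemma}\label{lem:info}
Let $2\le\Gamma\le n^{v_0-\zeta/2}$. For large $n$, every randomized statistic $T$ with at most $e^b$ values satisfies $I(\sigma;T)\le33b/\Gamma$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ consist of the class 0 sample and the block labels of the class 1 sample. It is independent of $\sigma$, so $I(\sigma;T)\le I(\sigma;T\mid\mathcal C)$. Let $N_j$ be the number of class 1 points in block $j$. Since $v_0\le2s/d$, we have $n/K\ge n^c$. Therefore $\max_jN_j>2n/K$ has probability at most $Ke^{-n/(3K)}\le1/\Gamma$, and this event contributes at most $b/\Gamma$. Fix a value of $\mathcal C$ outside it. Then $N_j\epsilon^2\le2/\Gamma\le1$ for all $j$.

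Let $\mD_j$ be the class 1 data in block $j$, and let $Z_j$ be the sum of $\psi$ over these data. The pairs $(\sigma_j,\mD_j)$ are independent, and
\begin{equation}\label{eq:post}
r_j:=\mE[\sigma_j\mid\mD_j]=\tanh(Z_j\operatorname{artanh}\epsilon),\qquad|r_j|\le2\epsilon|Z_j| .
\end{equation}
Both $r_j$ and $Z_j$ are symmetric. Applying Hoeffding's lemma given $\sigma_j$, we get for all real $a$
\[
\mE e^{ar_j}\le\mE e^{2a\epsilon Z_j}\le\cosh(2aN_j\epsilon^2)\,e^{2a^2N_j\epsilon^2}\le e^{8a^2/\Gamma}.
\]

Suppose that $\sigma_j\to\mD_j\to T'$ is a Markov chain. A sign with mean $r$ has Kullback--Leibler divergence at most $r^2$ from a fair sign, so $I(\sigma_j;T')\le\mE(\mE[r_j\mid T'])^2$. Recall the variational inequality $\mE_Qf\le\mathrm{KL}(Q\|P)+\log\mE_Pe^f$. Apply it with $f=ar_j$ to the conditional law of $\mD_j$ given $T'$, and optimize over $a$. After averaging over $T'$, this gives
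\[
I(\sigma_j;T')\le(32/\Gamma)\,I(\mD_j;T').
\]
Taking $T'=(T,\sigma_{<j})$ and using the chain rule,
\[
I(\sigma;T)=\sum_jI(\sigma_j;T,\sigma_{<j})\le\frac{32}\Gamma\sum_jI(\mD_j;T,\sigma_{<j})\le\frac{32}\Gamma\sum_jI(\mD_j;T,\mD_{<j})=\frac{32}{\Gamma}I(\mD;T).
\]
The second inequality holds because $\sigma_{<j}$ is independent of $(\mD_j,T)$ given $\mD_{<j}$. Finally $I(\mD;T)\le b$.
\end{proof}

Take $\Gamma=V\log n/\tau$ for a small constant $\tau$. Let $T$ record whether a report is made and, if so, the pair $(A\cap S,y)$. Then $b\lesssim V\log n$, so $I(\sigma;T)\le C\tau$. By Pinsker's inequality, the law of $(\sigma,T)$ is within $C\sqrt\tau$ in total variation of the product of its marginals. Whether a report is false depends only on $(\sigma,T)$. Under the product law, any report is false with conditional probability at least $1/2$, by the symmetry $\sigma\mapsto-\sigma$. Hence
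\[
\alpha\ge\tfrac12\,\mP(\text{report})-C\sqrt\tau .
\]
The prior average of the type II error is thus at least $1-2\alpha-2C\sqrt\tau$, which exceeds $\beta$ for small $\tau$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower2}}

Take $\Gamma=\min\{V,n^{v_1}\}/\tau$ for a small constant $\tau$, and put $\lambda=2n/K$. By \eqref{eq:scale}, $\lambda\epsilon^2\le2/\Gamma$. Implied constants below do not depend on $\tau$.

All weights will satisfy $\Lambda_j\ge\lambda$. We work in the model where class $y$ is observed as a Poisson process with intensity $(\sum_j\Lambda_j)P_y$. With probability $1-o(1)$ each class has at least $n$ points. In that case we run the given test on $n$ points chosen at random from each class, and otherwise we make no report. This preserves the level and increases the type II error by $o(1)$. In this model the blocks are independent.

\medskip\noindent\textbf{$\bullet$ Case 1: $d\le4s$}\medskip

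\noindent Here $v_0=v_1=d/(4s+d)$, so $\Gamma=n^{v_1}/\tau$ and $K\lesssim n^{2v_1}/\tau$. Take $\Lambda_j=\lambda$ and $\epsilon_j=\epsilon$. The $\chi^2$ divergence of the mixture from the null model, in which all amplitudes are zero, is
\[
\cosh(\lambda\epsilon^2)^K-1\le\exp(2K/\Gamma^2)-1\lesssim\tau .
\]
So every level $\alpha$ test of $P_0=P_1$ has average power at most $\alpha+C\sqrt\tau$. This proves the claim.

\medskip
In the remaining cases $d>4s$, so that $v_0=2s/d$ and $v_1=1/2$. Then $K\ge n\tau^{-d/(2s+d)}$, and $\lambda\le1/8$ for small $\tau$. For some $\eta\in[0,\epsilon]$, give the blocks independent types:
\[
(\Lambda_j,\epsilon_j)=
\begin{cases}
(\lambda,\epsilon)&\text{with probability }1-2\lambda\quad(\text{light}),\\
(1,\eta)&\text{with probability }\lambda\quad(\text{heavy}),\\
(2,0)&\text{with probability }\lambda\quad(\text{idle}).
\end{cases}
\]
Since $\lambda K=2n$, with probability $1-o(1)$ at most $4\lambda K\le K/2$ blocks are not light. The light blocks then carry a constant fraction of the weight, and the pair lies in $\mM(c\rho_n(\Gamma))$. It therefore suffices to bound the prior average of the power.

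\medskip\noindent\textbf{$\bullet$ Case 2: $d>4s$ and $V\ge\sqrt n$}\medskip

\noindent Take $\eta=0$, and compare with the null prior that has the same random weights and zero amplitudes. For one block with class counts $N_0,N_1$, let $p_\Lambda=e^{-2\Lambda}\Lambda^{N_0+N_1}/(N_0!N_1!)$. Under the null prior, these counts have probability at least $\lambda p_1$. The two mixtures differ only through the light type. For that type, the sign-averaged likelihood ratio of the locations has mean one and second moment $\frac12\{(1+\epsilon^2)^{N_1}+(1-\epsilon^2)^{N_1}\}$. The $\chi^2$ divergence for one block is therefore at most
\[
\sum_{N_0,N_1}\frac{p_\lambda^2}{\lambda p_1}\Big[\frac{(1+\epsilon^2)^{N_1}+(1-\epsilon^2)^{N_1}}2-1\Big]
\le\frac{e^{2+2\lambda^2}}{\lambda}\{\cosh(\lambda^2\epsilon^2)-1\}\lesssim\lambda^3\epsilon^4 .
\]
Since $K\lambda^3\epsilon^4=2n(\lambda\epsilon^2)^2\le8\tau^2$, every level $\alpha$ test of $P_0=P_1$ has average power at most $\alpha+C\tau$. Cases 1 and 2 also prove the last assertion of the theorem.

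\medskip\noindent\textbf{$\bullet$ Case 3: $d>4s$ and $n^{2s/d}\le V<\sqrt n$}\medskip

\noindent Take $\eta=\sqrt\lambda\,\epsilon$, so that $\eta^2V\le2\tau$. We show that, whatever the data, any report $(A,y)$ with $A\in\mA_V$ is true with posterior probability at most
\begin{equation}\label{eq:half}
\tfrac12+C(\tau^{1/4}+\sqrt\epsilon).
\end{equation}
This implies $\alpha\ge\{\frac12-C(\tau^{1/4}+\sqrt\epsilon)\}\mP(\text{report})$, and the theorem follows because $\epsilon\to0$ and $2\alpha+\beta<1$. From now on all probabilities are conditional on the data and the report.

\medskip\noindent\emph{Step 1: only the corners matter.}
For a single box, $c_j$ is a product of $d$ one-dimensional sums. It vanishes unless, in each coordinate, the side of the box contains exactly one of the two values taken by block $j$. An interval splits at most two such pairs of values, so $c_j\ne0$ for at most $2^d$ blocks. Since the boxes of $A$ are disjoint, the set $J=\{j:c_j(A)\ne0\}$ has at most $2^dV$ elements. The report is true if and only if
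\[
\Sigma:=\sum_{j\in J}\tilde c_j\Lambda_j\epsilon_j\sigma_j>0,\qquad\text{where }\tilde c_j=(2y-1)c_j(A)\text{ and }1\le|\tilde c_j|\le2^d .
\]

\medskip\noindent\emph{Step 2: the posterior of the types.}
Let $N_j$ now be the total number of points in block $j$. Up to a common factor, the likelihood of a type $(\Lambda,\epsilon')$ lies between $e^{-2\Lambda}\{\Lambda(1-\epsilon')\}^{N_j}$ and $e^{-2\Lambda}\{\Lambda(1+\epsilon')\}^{N_j}$. Let $q_j^L$ and $q_j^H$ be the posterior probabilities of the light and heavy types. Comparing heavy with idle, and then light with heavy, and using $\eta\le\epsilon\le1/3$, we get
\[
q^H_j\le e^2(2/3)^{N_j},\qquad q^L_j\le e^22^{N_j}\lambda^{N_j-1}q^H_j .
\]
Since $\lambda\le1/8$, it follows for all $N_j\ge0$ that
\begin{equation}\label{eq:types}
N_j^2q_j^H\le C,\qquad N_j^2q_j^L\le Cq_j^H .
\end{equation}
Let $H$ be the number of heavy blocks in $J$. It is a sum of independent Bernoulli variables with mean $\bar H=\sum_{j\in J}q^H_j\le2^dV$.

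\medskip\noindent\emph{Step 3: coupling with fair signs.}
Given also the types, the signs are independent, and as in \eqref{eq:post} their means satisfy $|r_j|\le2\epsilon_jN_j$. We couple them with independent fair signs $\sigma'_j$, treating the heavy and light blocks separately and independently. Let $\Sigma'$ be the sum formed with the fair signs, so that $\mP(\Sigma'>0)\le1/2$.

By Pinsker's inequality, the heavy signs in $J$ can be coupled so that they all agree, except with probability $(\frac12\sum r_j^2)^{1/2}$. By Jensen's inequality and \eqref{eq:types}, the average of this probability over the types is at most $C\eta\sqrt V\le C\sqrt\tau$. The same argument for the light signs gives $C\epsilon\sqrt{\bar H}$. This proves \eqref{eq:half} if $\bar H\le1/\epsilon$.

Suppose that $\bar H>1/\epsilon$. Couple the light signs one at a time instead, so that $\sigma_j\ne\sigma_j'$ with probability $|r_j|/2$. By \eqref{eq:types}, the light part of $\Sigma-\Sigma'$ has expected absolute value at most
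\[
C\lambda\epsilon^2\sum_{j\in J}q_j^LN_j\le C\eta^2\bar H .
\]
Put $z=\tau^{1/4}\eta\sqrt{\bar H}$. By Markov's inequality and the coupling of the heavy signs,
\[
\mP(|\Sigma-\Sigma'|>z)\le C\sqrt\tau+C\tau^{-1/4}\eta\sqrt{\bar H}\le C\tau^{1/4}.
\]

We now use the Littlewood--Offord inequality of \citet{erdos}: a sum of $h$ independent fair signs with coefficients at least $\eta$ in absolute value lies in a given open interval of length $2\eta$ with probability at most $\binom{h}{\lfloor h/2\rfloor}2^{-h}\le h^{-1/2}$. Apply it to the heavy part of $\Sigma'$, given the types and the light part. Since $\mP(H<\bar H/2)\le4/\bar H$ by Chebyshev's inequality,
\[
\mP(|\Sigma'|\le z)\le\frac4{\bar H}+\frac{C(1+z/\eta)}{\sqrt{\bar H}}\le C(\sqrt\epsilon+\tau^{1/4}).
\]
Finally, $\mP(\Sigma>0)\le\mP(\Sigma'>0)+\mP(|\Sigma'|\le z)+\mP(|\Sigma-\Sigma'|>z)$, which gives \eqref{eq:half}. \hfill$\square$

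\subsection{Proof of Proposition~\ref{prop:split}}

Use the prior from the proof of Theorem~\ref{thm:lower1} with the given $\Gamma$, and let $T=\widehat A\cap S$. Write $c_j=c_j(\widehat A)$ and $p=\min(|T|,|S\setminus T|)$. Since $\psi$ sums to zero on each block, $\sum_j|c_j|\le p$, and so $\sum_jc_j^2\le2^dp$. Also $P_0(\widehat A)\{1-P_0(\widehat A)\}\ge p/(2^{d+1}K)$. By \eqref{eq:scale},
\[
\mathcal Z^2(\widehat A)\le\frac2\Gamma\,\xi^2,\qquad\text{where }\ \xi=\frac{\sum_jc_j\sigma_j}{(\sum_jc_j^2)^{1/2}},
\]
with $\xi=0$ if all $c_j$ vanish. Under the product of the laws of $\sigma$ and $T$, the variable $\xi$ is sub-Gaussian with variance proxy one, so $e^{\xi^2/4}$ has mean at most $\sqrt2$. The variational inequality and Lemma~\ref{lem:info} then give, under the true joint law,
\[
\mE\xi^2\le4I(\sigma;T)+2\lesssim\frac{V\log n}{\Gamma},
\]
because $\Gamma\le V\log n$. The prior average of $\mE\mathcal Z^2(\widehat A)$ is therefore at most $CV\log n/\Gamma^2$, and some choice of signs satisfies this bound. \hfill$\square$

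\end{document}
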